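# On recovering the sample from its bootstrap means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let bootstrap means be computed for $n=1,2,\dots$ from a single sequence of uniform random numbers, as in Csörgő (1992), with a nondecreasing resample size $m(n)$ whose stretches of constancy have length $n^{o(1)}$. We show that, given the random numbers, every observation is almost surely a finite linear combination of arbitrarily late bootstrap means if and only if $\sum m(n)/n^2=\infty$ and $\sum n^{-1}e^{-rm(n)/n}=\infty$ for all $r>0$. For $m(n)=n$ we find the exact time of recovery when the first mean used is late enough. In this case the zero–one law fails for a suitable bounded distribution even if the random numbers are not disclosed.

*AMS Subject Classifications:* Primary 60F20; Secondary 62G09, 60B20.

*Keywords:* Bootstrap, sample mean, zero–one law, rank of a random matrix.

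## 1. Results and discussion

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $\{m(n)\}$ be a nondecreasing sequence of positive integers. For any real sequence $x=(x_1,x_2,\dots)$, the numbers $x_{\lceil nU_j\rceil}$, $j\le m(n)$, form an Efron bootstrap sample from $x_1,\dots,x_n$. Its mean is

$$\mu_n(x)=\frac{S_n(x)}{m(n)},\qquad S_n(x)=\sum_{j=1}^{m(n)}x_{\lceil nU_j\rceil}=\sum_{k=1}^n f_n(k)x_k, \tag{1.1}$$

where $f_n(k)=\#\{j\le m(n):\lceil nU_j\rceil=k\}$. Csörgő (1992) based his study of the law of large numbers on this representation. It describes a bootstrap that is rerun with the same random numbers after each new observation.

Strong laws for bootstrap means go back to Athreya (1983). Later work includes Arenal-Gutiérrez, Matrán and Cuesta-Albertos (1996), Csörgő and Wu (2000) and Spencer and Miller (2022); see also the survey of Csörgő and Rosalsky (2003). These results say that the bootstrap mean behaves like the sample mean. Our aim is to find out whether it also *forgets* like the sample mean. From the $N$th on, the sample means depend on $x_1,\dots,x_N$ only through their sum. How much of the early data survives in $\mu_N,\mu_{N+1},\dots$?

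Fix the $U_j$. We say that the means $\mu_n$, $n\in I$, *determine* $x_k$ if any two real sequences with the same values of these means have the same $k$th term. By linear algebra, this holds exactly when $x_k$ is, identically in $x$, a finite rational linear combination of these means. Let $D_N$ be the event that $\mu_N,\mu_{N+1},\dots$ determine every $x_k$, $k\ge1$, and put $D_\infty=\bigcap_ND_N$.

We use the regularity condition

$$\text{for every }\varepsilon>0,\quad m(n+\lfloor n^\varepsilon\rfloor)>m(n)\ \text{ for all large } n, \tag{1.2}$$

which every strictly increasing sequence satisfies, and the two growth conditions

$$\sum_{n=1}^\infty\frac1n\,e^{-rm(n)/n}=\infty\quad\text{for every }r>0, \tag{1.3}$$

$$\sum_{n=1}^\infty\frac{m(n)}{n^2}=\infty. \tag{1.4}$$

**Theorem 1.** *Assume (1.2). Then $P(D_1)=1$ if and only if (1.3) holds. Moreover, $P(D_\infty)=1$ if both (1.3) and (1.4) hold, and $P(D_\infty)=0$ otherwise.*

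Thus the naive bootstrap, $m(n)=n$, forgets nothing. However many of its means are discarded, the remaining ones return $x_1,x_2,\dots$ exactly and in order.

The window in which this happens is narrow. Let $\gamma\ge0$. If $m(n)=\lceil n/(\log n)^\gamma\rceil$ for large $n$, then $P(D_\infty)=1$ exactly when $\gamma\le1$. If $m(n)=\lceil n(\log\log n)^\gamma\rceil$ for large $n$, then $P(D_\infty)=1$ exactly when $\gamma<1$. So recovery can be lost by resampling too much as well as too little.

For the naive bootstrap we can say when recovery takes place. Let $\tau_N$ be the first $n\ge N$ at which the $n$th resample misses all of the $N-1$ newest observations.

**Theorem 2.** *Let $m(n)=n$ and fix $h\ge1$. Almost surely, for all large $N$, the means $\mu_N,\dots,\mu_n$ do not determine $x_h$ if $n<\tau_N$, while $\mu_N,\dots,\mu_{\tau_N}$ determine all of $x_1,\dots,x_{\tau_N-N+1}$. Furthermore,*

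$$\lim_{N\to\infty}\frac{\log\log\tau_N}{N}=1\quad\text{almost surely.} \tag{1.5}$$

Now let $X=(X_1,X_2,\dots)$ be independent of the $U_j$, with independent terms having a common distribution $F$.

**Theorem 3.** *(i) Assume (1.2) and (1.3). For almost every fixed value of $(U_1,U_2,\dots)$, the tail $\sigma$-field of $\{\mu_n(X)\}$ is all of $\sigma(X)$ if (1.4) holds, and is trivial otherwise.*

*(ii) Let $m(n)=n$. There is a continuous $F$ on $[0,1]$ for which the unconditional tail $\sigma$-field of $\{\mu_n(X)\}$ contains $\sigma(X)$, up to null sets.*

*(iii) If, instead of (1.1), independent random numbers are used for different $n$, then the unconditional tail $\sigma$-field of the bootstrap means is trivial for every $F$ and $\{m(n)\}$.*

The question does not seem to have been considered before. The nearest work we know is that of Arenal-Gutiérrez and Matrán (1996), who use zero–one laws to derive conditional central limit theorems for bootstrap means. Part (iii) is a routine consequence of the classical zero–one laws and is included for contrast.

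The mechanism is visible in a small example. If $m(n)=n$ and $(U_1,U_2,U_3)=(0.6,0.3,0.2)$, then $2\mu_2=x_1+x_2$ and $3\mu_3=2x_1+x_2$, so $x_1=3\mu_3-2\mu_2$. The third resample supplied an equation without a new unknown. Condition (1.3) says that the surplus of equations over unknowns is unbounded, and (1.4) says that $x_1$ keeps being drawn.

The work lies in showing that the extra equations are not redundant. We use the idea of Komlós (1967) of testing a new row against a null vector of the earlier rows by means of a concentration inequality. Here, however, the rows are strongly dependent: for the naive bootstrap each contains only one new random number. We therefore first eliminate the newest unknowns from a long block of rows, and then use the arithmetic of the fractions $k/n$ at which the draws change.

The recovery is algebraic, and no numerical stability is claimed. The negative statements of Theorem 1 concern arbitrary real data and do not decide the zero–one law for a given $F$ when (1.3) fails. We do not know whether Theorem 3(ii) holds for every continuous $F$.

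## 2. Proofs

Assume (1.2). Put $m(0)=0$, $\Delta(n)=m(n)-m(n-1)$ and $\mathcal F_n=\sigma(U_j:j\le m(n))$. By (1.2),

$$m(i+l)-m(i)\ge l\,n^{-o(1)}\quad\text{uniformly for } l\ge\sqrt n,\ \ 0\le i\le 2n-l. \tag{2.1}$$

In particular, $m(n)\ge n^{1-o(1)}$. Estimates below are meant for large values of the parameter involved.

We use three standard facts.

- The Kolmogorov–Rogozin inequality (Rogozin, 1961) gives an absolute constant $C$ such that, for independent discrete $\xi_j$,
$$\max_yP\Big\{\sum_j\xi_j=y\Big\}\le C\Big(\sum_j\big(1-\max_yP\{\xi_j=y\}\big)\Big)^{-1/2}. \tag{2.2}$$
- By Kochen and Stone (1964), if $\sum P(A_i)=\infty$, then
$$P\{A_i\text{ i.o.}\}\ge\limsup_n\Big(\sum_{i\le n}P(A_i)\Big)^2\Big/\sum_{i,l\le n}P(A_i\cap A_l).$$
- Suppose each of $L$ successive trials succeeds with conditional probability at least $p$, given the past. Then fewer than $Lp/2$ succeed with probability at most $e^{-Lp/8}$. We call this the binomial bound.

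Let

$$M_n=\max_{j\le m(n)}U_j,\qquad V_n=1-M_n,\qquad R(n)=\lceil nM_n\rceil,\qquad g(n)=n-R(n)=\lfloor nV_n\rfloor .$$

Thus $R(n)$ is the largest index occurring in $S_n$. It is nondecreasing and tends to infinity. Call $n\ge2$ a *stall* if $R(n)=R(n-1)$. The function $g$ increases by one at a stall and does not increase otherwise. Let $s(n)$ be the number of stalls up to $n$. Put $T=T_n=\lfloor n^{0.95}\rfloor$ and

$$B_n=\big\{M_{n-6T}=M_n\ge1-n^{-0.99},\ \ \lceil nM_n\rceil=\lceil(n-1)M_n\rceil\big\}.$$

**Lemma 1.** *(a) If (1.3) holds, then $g$ is a.s. unbounded. Otherwise there is a nonrandom integer $r_0$ with $\limsup g(n)\le r_0$ a.s.*

*(b) We have $P(B_n)\le8/m(n)$. On $B_n$, $n$ is a stall and $R(i)=R(i-1)+1$ for $n-6T<i<n$. Almost surely, $B_n$ occurs at every large stall $n$, and $s(n)\le n^{0.01}$ for all large $n$.*

*Proof.* (a) This is a version of the series criterion for maxima of Robbins and Siegmund (1972); we give a direct argument. Put $\lambda_i=m(2^i)/2^i$. Since $\lambda_i/2\le m(n)/n\le2\lambda_{i+1}$ for $2^i\le n<2^{i+1}$, condition (1.3) says that $\sum_ie^{-r\lambda_i}=\infty$ for all positive integers $r$. For such an $r$ let $A_i=\{2^iV_{2^i}\ge r\}$, where $2^i\ge2r$. Then

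$$e^{-2r\lambda_i}\le P(A_i)=(1-r2^{-i})^{m(2^i)}\le e^{-r\lambda_i}.$$

Off $A_i$ we have $g(n)<2r$ for $2^i\le n<2^{i+1}$. The Borel–Cantelli lemma gives the second assertion.

Suppose (1.3) holds. For $i<l$,

$$P(A_i\cap A_l)=P(A_l)\Big(\frac{1-r2^{-i}}{1-r2^{-l}}\Big)^{m(2^i)}.$$

This is at most $e^{2r}P(A_i)P(A_l)$ if $\lambda_i\le2^{l-i}$, and at most $P(A_l)\exp(-r2^{l-i-1})$ otherwise. The Kochen–Stone inequality gives $P\{A_i\text{ i.o.}\}\ge e^{-2r}$. By the Hewitt–Savage law this probability is one, for every $r$.

(b) Let $C_n=\{\lceil nM_n\rceil=\lceil(n-1)M_n\rceil\}$. This event occurs at every stall, and it means that $V_n\in[r/n,r/(n-1))$ for some integer $r\ge1$. With $m=m(n)$, the density of $V_n$ is $m(1-v)^{m-1}$. Since $\sum_rre^{-ar}\le a^{-2}$,

$$P(C_n)\le\frac{m}{n(n-1)}\sum_{r\ge1}re^{-(m-1)r/n}\le\frac8m.$$

Hence $E(s(n))\le n^{o(1)}$, and Markov's inequality along powers of two gives the bound on $s(n)$.

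The probabilities $P\{V_n>n^{-0.99}\}\le\exp(-m(n)n^{-0.99})$ are summable. The position of the maximum is independent of its value, so

$$P\{C_n,\ M_{n-6T}\ne M_n\}=P(C_n)\Big(1-\frac{m(n-6T)}{m(n)}\Big)\le\frac8{m(n-6T)}-\frac8{m(n)}.$$

For $2^i\le n<2^{i+1}$ replace $6T$ by $T'=6T_{2^{i+1}}$. The sum over these $n$ then telescopes to at most $8T'/m(2^i-T')\le2^{-0.05i+o(i)}$. Thus $B_n$ occurs at every large stall.

Finally, on $B_n$ we have $g(i)=\lfloor iV_n\rfloor$ for $n-6T\le i\le n$. Since $6TV_n<1$, the increase at $n$ is the only change of $g$ in this range. $\square$

For $N\le n$ let

$$K_N(n)=\{x\in\mathbb R^{R(n)}:S_i(x)=0,\ N\le i\le n\},\qquad d_N(n)=\dim K_N(n).$$

Then

$$d_N(n)+g(n)=n-\operatorname{rank}(S_N,\dots,S_n). \tag{2.3}$$

This quantity equals $N-1$ at $n=N$ and is nondecreasing. It increases at $n$ exactly when $n$ is a stall and $S_n$ vanishes on $K_N(n-1)$.

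Call $k<d$ a *change point* of $x\in\mathbb R^d$ if $x_k\ne x_{k+1}$. The next two lemmas will show that null vectors have many change points.

**Lemma 2.** *Almost surely there is a $k_0$ with the following property. If $k\ge k_0$, $N\le k^{0.01}$, $n\ge k+k^{0.7}$, and $k$ is a change point of $x\in K_N(n)$, then $x$ has another change point in $(k,k+k^{0.7})$.*

*Proof.* Fix $k$ and $N\le k^{0.01}$. For $t\ge k$ let $E(t)$ be the space of infinite sequences that are constant from the index $k+1$ on and satisfy $S_i(x)=0$ for $N\le i\le t$. These spaces decrease in $t$. A row that is not a stall is linearly independent of the earlier rows, so

$$\dim E(k)\le N+s(k).$$

A counterexample to the lemma would yield an element of $E(\lfloor k+k^{0.7}\rfloor)$ with $x_k\ne x_{k+1}$.

Put $b=\lfloor k^{0.6}\rfloor$ and $L=\lfloor k^{0.05}\rfloor$, and consider $t=k+2bl$ with $0\le l<L$. Note that $t+2b\le k+k^{0.7}$. Suppose $E(t)$ contains an $x$ with $x_k\ne x_{k+1}$, and choose one in an $\mathcal F_t$-measurable way. We claim that

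$$P\{x\in E(t+2b)\mid\mathcal F_t\}\le\tfrac12. \tag{2.4}$$

The interval $I=(k/(t+2b),\,k/(t+b)]$ has length at least $b/(4k)$. By (2.1), it contains some $U_j$ with $m(t)<j\le m(t+b)$, except with probability at most $\exp(-k^{0.2-o(1)})$. Condition on the first such index $j$ and on all the other uniform variables. Then $U_j$ is uniform on $I$.

The integer $i^*=\lfloor k/U_j\rfloor$ lies in $[t+b,t+2b)$ and takes each value with probability at most $4/b$. The term $x_{\lceil iU_j\rceil}$ equals $x_k$ for $i=i^*$ and equals $x_{k+1}$ for $i>i^*$. The equations $S_i(x)=0$, $t+b\le i\le t+2b$, prescribe this term as a function of the other variables. They can therefore hold for at most one value of $i^*$, which proves (2.4).

Call the $l$th trial a success if $E(t)$ contains no $x$ with $x_k\ne x_{k+1}$, or if $\dim E(t+2b)<\dim E(t)$. By (2.4), at least $L/4$ trials succeed, except with probability at most $e^{-L/16}$. This is summable over $k$ and $N\le k^{0.01}$. Eventually $L/4>N+s(k)$, so some success is of the first kind. $\square$

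**Lemma 3.** *(a) Fix $N$, and suppose that $N=1$ or (1.4) holds. Almost surely, for every $\kappa\ge1$ and all large $n$, each nonzero $x\in K_N(n)$ has a change point greater than $\kappa$.*

*(b) If $m(n)=n$, then almost surely, for all large $n$ and all $N\le\log n$, each nonzero $x\in K_N(n)$ has a change point greater than $\sqrt{\log n}$.*

*Proof.* For an integer $\kappa$, let $E_\kappa$ be the $(\kappa+1)$-dimensional space of sequences that are constant from the index $\kappa+1$ on. A vector with no change point beyond $\kappa$ extends to an element of $E_\kappa$.

(a) The space $E_\kappa$ is finite-dimensional and the equations have integer coefficients. It therefore suffices to show, for each nonzero rational $x\in E_\kappa$, that a.s. $S_n(x)\ne0$ for some $n\ge N$. This is clear for constant $x$, so let $x_k\ne x_{\kappa+1}$ for some $k\le\kappa$.

Condition (1.4) is equivalent to $\sum\Delta(n)/n=\infty$. Suppose it holds, and put $l=l_n=\min(\Delta(n),\lfloor n/(2\kappa)\rfloor)$. Consider $l$ terms of $S_n(x)$ with $j>m(n-1)$. Their sum equals $lx_{\kappa+1}$ with probability at least $1/2$, and equals $(l-1)x_{\kappa+1}+x_k$ with probability at least $l/(2n)$. Hence

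$$P\{S_n(x)\ne0\mid\mathcal F_{n-1}\}\ge l_n/(2n).$$

These bounds have an infinite sum, and the conditional Borel–Cantelli lemma applies.

Suppose now that (1.4) fails. The expected number of $U_j$ that draw an index at most $\kappa$ when first used is at most $\kappa\sum\Delta(n)/n<\infty$. Since $\lceil nU_j\rceil\uparrow\infty$, almost surely

$$\text{each }x_k\text{ occurs in only finitely many }S_n. \tag{2.5}$$

Let $N=1$, and suppose $S_n(x)=0$ for all $n$. By (2.5), $x_{\kappa+1}=0$. Let $x_k$ now be the last nonzero term, and let $S_n$ be the last row containing one of $x_1,\dots,x_k$. For all $j\le m(n)$ we have $\lceil(n+1)U_j\rceil>k$, hence $\lceil nU_j\rceil\ge k$. Therefore $S_n(x)=f_n(k)x_k\ne0$, a contradiction.

(b) Let $\kappa=\lceil2\sqrt i\,\rceil$. For nonzero $x\in E_\kappa$ and $n>\kappa$, the new variable $U_n$ gives $P\{S_n(x)=0\mid\mathcal F_{n-1}\}\le1-1/n$. So $x$ satisfies all the equations of a block $2^l<n\le2^{l+1}$ with conditional probability at most $1/2$.

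Impose the blocks $l=i,\dots,2i-1$ in turn. Each lowers the dimension of the remaining subspace of $E_\kappa$ with conditional probability at least $1/2$, unless that dimension is already zero. By the binomial bound, only the zero sequence remains, except with probability at most $e^{-i/16}$. This is summable in $i$. For $4^i\le n<4^{i+1}$ we have $\sqrt{\log n}\le\kappa$ and $\log n\le2^i$, and (b) follows. $\square$

We now eliminate the newest unknowns at a stall. Put $n'=n-T-1$ and $\rho=R(n)$. On $B_n$ we have $R(n-t)=\rho-t+1$ for $1\le t\le T+1$. We may therefore define $a_0=1$, and then $a_1,\dots,a_T$ successively, by

$$\sum_{s=0}^ta_sf_{n-s}(\rho-t+1)=0,\qquad1\le t\le T. \tag{2.6}$$

The linear form $\sum_{t=0}^Ta_tS_{n-t}$ then involves only the first $R(n')=\rho-T$ coordinates.

**Lemma 4.** *Given $B_n$, at least $n^{0.94}$ of the $a_t$ with $1\le t\le T/2$ are nonzero, except with probability at most $\exp(-n^{0.9})$.*

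*Proof.* Condition on the value and position of the maximum $M_n$, which determine $B_n$. The other $U_j$, $j\le m(n)$, are then independent and uniform on $(0,M_n)$. Put

$$u_t=\frac{\rho-t}{n-1},\qquad v_t=\frac{\rho-t}{n}.$$

On $B_n$ we have $u_1<M_n$ and $1/2<v_t<u_t\le v_{t-1}$ for $1\le t\le T$. Let $\mathcal G_t$ record the positions and values of those $U_j$, $j\le m(n)$, that exceed $u_t$.

The numbers $a_1,\dots,a_{t-1}$ are $\mathcal G_t$-measurable, and so are all the frequencies in the $t$th equation of (2.6) except $f_n(\rho-t+1)$. The latter is a $\mathcal G_t$-measurable quantity plus the number $Z_t$ of variables in $(v_t,u_t]$. So, given $\mathcal G_t$, at most one value of $Z_t$ makes $a_t=0$.

Given $\mathcal G_t$, the count $Z_t$ is binomial with parameters $m_t$ and $1/n$, where $m_t$ is the number of variables not exceeding $u_t$. Put $l=\min(\lceil m(n)/4\rceil,\lfloor n/2\rfloor)$. A binomial variable with parameters $l$ and $1/n$ takes each of the values $0$ and $1$ with probability at least $l/(2n)$. Hence

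$$P\{a_t\ne0\mid\mathcal G_t\}\ge l/(2n)\ge n^{-o(1)}\quad\text{on }\{m_t\ge m(n)/4\}.$$

Since $u_t>1/2$, we have $m_t\ge m(n)/4$ for all $t\le T$, except with probability exponentially small in $m(n)$. Now apply the binomial bound to the events $\{a_t\ne0\text{ or }m_t<m(n)/4\}\in\mathcal G_{t+1}$. $\square$

Call a vector *$n$-rich* if it has at least $n^{0.24}$ change points below $n-4T$. On $B_n$, each $z\in\mathbb R^{R(n')}$ has a unique extension $\tilde z\in\mathbb R^{R(n)}$ with $S_i(\tilde z)=0$ for $n'<i<n$.

**Lemma 5.** *For all large $n$ and every $\mathcal F_{n'}$-measurable $z\in\mathbb R^{R(n')}$,*

$$P\{B_n,\ z\text{ is $n$-rich},\ S_n(\tilde z)=0\}\le n^{-1.05}.$$

*Proof.* Put $\theta=(n-2T)/n$. Let $\mathcal H$ be generated by $\mathcal F_{n'}$ and the variables $U_jI(U_j>\theta)$, $m(n')<j\le m(n)$. Since $\theta<1-n^{-0.99}$, we have $B_n\in\mathcal H$. On $B_n$, a variable $U_j\le\theta$ draws only indices at most $n-2T\le\rho-T$ up to time $n$. So on $B_n$ the $a_t$ are $\mathcal H$-measurable.

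Let $J$ be the set of $j$ with $m(n')<j\le m(n-\lfloor T/2\rfloor)$ and $U_j\le\theta$. By (2.1), $|J|\ge n^{0.945}$, except with probability at most $\exp(-n^{0.9})$. We work on the event in $\mathcal H$ where this bound holds, $B_n$ occurs, $z$ is $n$-rich, and the conclusion of Lemma 4 holds.

Let $z^\circ$ be $z$ padded with zeros. By the choice of the $a_t$,

$$S_n(\tilde z)=\sum_{t=0}^Ta_tS_{n-t}(\tilde z)=\sum_{t=0}^Ta_tS_{n-t}(z^\circ)=\sum_{j\le m(n)}\varphi_j(U_j), \tag{2.7}$$

where

$$\varphi_j(u)=\sum_{0\le t\le T:\ j\le m(n-t)}a_t\,z^\circ_{\lceil(n-t)u\rceil}.$$

Given $\mathcal H$, the summands on the right of (2.7) are independent, and $U_j$ is uniform on $(0,\theta]$ for $j\in J$.

Fix $j\in J$. We count the discontinuities of $\varphi_j$, whose defining sum includes every $t\le T/2$. Let $k<n-4T$ be a change point of $z$. Let $q=n-t$, where $1\le t\le T/2$, $a_t\ne0$ and $\gcd(k,q)<n/(2T)$.

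The reduced denominator of $k/q$ exceeds $T$, so this fraction cannot be written with any other denominator in $[n-T,n]$. Thus only the $t$th term of $\varphi_j$ can jump at $k/q$, and it jumps by $a_t(z_{k+1}-z_k)\ne0$. Moreover $k/q<\theta$, and distinct pairs $(k,q)$ give distinct points.

Each $k\le n$ has $n^{o(1)}$ divisors. For a given $k$, the condition on the greatest common divisor therefore excludes at most

$$\sum_{e\mid k,\ e\ge n/(2T)}\Big(\frac Te+1\Big)\le n^{0.9+o(1)}$$

values of $q$. Hence $\varphi_j$ has at least $\frac12n^{0.24}n^{0.94}=\frac12n^{1.18}$ discontinuities in $(0,\theta)$.

The fractions with denominators at most $n$ cut $(0,\theta]$ into intervals of length at least $n^{-2}$, and $\varphi_j$ is constant on each. For any $y$, every discontinuity is an endpoint of such an interval on which $\varphi_j\ne y$. Each interval has two endpoints, so

$$P\{\varphi_j(U_j)\ne y\mid\mathcal H\}\ge\tfrac14n^{-0.82}.$$

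By (2.2), the sum (2.7) vanishes with conditional probability at most $2Cn^{-(0.945-0.82)/2}=2Cn^{-1/16}$. Multiplying by $P(B_n)\le n^{-1+o(1)}$ and adding the two exceptional probabilities proves the lemma. $\square$

Define the *last vector* of a nonzero subspace $K\subset\mathbb R^d$ to be the unique element whose first nonzero coordinate comes as late as possible and equals one. If some nonzero element of $K$ vanishes on an initial segment of coordinates, then so does the last vector. Put $K_{N,0}(n)=K_N(n)$, and put $K_{N,h}(n)=\{x\in K_N(n):x_h=0\}$ for $1\le h\le R(n)$.

**Lemma 6.** *Fix $h\ge0$ and $N$, and suppose that $N=1$ or (1.4) holds. Almost surely, at every large stall $n$ with $K_{N,h}(n-1)\ne\{0\}$, the form $S_n$ does not vanish at the last vector of this space. If $m(n)=n$, this holds at every large stall simultaneously for all $N\le3\log\log n$.*

*Proof.* Let $z$ be the last vector of $K_{N,h}(n')$, with $z=0$ if there is none. It is $\mathcal F_{n'}$-measurable. At a large stall $B_n$ occurs, so the restriction maps

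$$K_{N,h}(n-1)\to K_{N,h}(n')\to K_{N,h}(n-6T)$$

are bijections. In particular they preserve the position of the first nonzero coordinate. If the spaces are nonzero, the last vector of $K_{N,h}(n-1)$ is therefore $\tilde z$.

By Lemma 3, applied at time $n-6T$, the vector $z$ has a change point $k$ with $\max(k_0,N^{100})\le k<n-6T$. When $m(n)=n$, Lemma 3(b) gives this for all $N\le3\log\log n$ at once. Repeated use of Lemma 2 produces further change points, less than $n^{0.7}$ apart, until $n-4T$ is reached. Since $2T/n^{0.7}\ge n^{0.24}$, the vector $z$ is $n$-rich.

Both assertions now follow from Lemma 5 and the Borel–Cantelli lemma, because $\sum n^{-1.05}\log\log n<\infty$. $\square$

**Proof of Theorem 1.** If (1.4) fails, then $P(D_\infty)=0$ by (2.5). From now on fix $N$, and suppose that $N=1$ or (1.4) holds.

Assume (1.3). If $d_N(n)>0$ for all large $n$, then Lemma 6 shows that the quantity (2.3) is eventually constant. This contradicts the unboundedness of $g$. So, almost surely, $d_N(n)=0$ for infinitely many $n$. At each such $n$ the means $\mu_N,\dots,\mu_n$ determine $x_1,\dots,x_{R(n)}$. Since $R(n)\to\infty$, we get $P(D_N)=1$.

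Now suppose that (1.3) fails, so that $\gamma=\limsup g(n)\le r_0$. We claim that, almost surely,

$$\lim_n\,(d_N(n)+g(n))>r_0\quad\text{implies that $D_N$ fails.} \tag{2.8}$$

Choose $n_0\ge N$ such that $g(n_0)=\gamma$ and $d_N(n_0)>0$. Take it so large that $g(n)\le\gamma$ for $n\ge n_0$ and Lemma 6, with $h=0$, applies to all later stalls. We show by induction that the restriction map $K_N(n)\to K_N(n_0)$ is onto for every $n\ge n_0$.

If $n$ is not a stall, every element of $K_N(n-1)$ extends to an element of $K_N(n)$. If $n$ is a stall, then $g(n-1)<\gamma$. The elements of $K_N(n-1)$ that vanish on the first $R(n_0)$ coordinates form a space of dimension at least

$$R(n-1)-R(n_0)-(n-1-n_0)=\gamma-g(n-1)\ge1.$$

So the last vector $y$ of $K_N(n-1)$ vanishes on these coordinates, and $S_n(y)\ne0$ by Lemma 6. Subtracting a multiple of $y$ moves any element of $K_N(n-1)$ into $K_N(n)$ without changing its restriction. This completes the induction.

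A coordinate that is not identically zero on $K_N(n_0)$ is therefore not a finite linear combination of $S_N,S_{N+1},\dots$. This proves (2.8).

Under (1.4), take $N=r_0+2$. The quantity (2.3) is at least $N-1>r_0$, so $P(D_N)=0$ and hence $P(D_\infty)=0$. For $N=1$, the limit in (2.8) is at least $g(r_0+2)$, which equals $r_0+1$ with positive probability. Hence $P(D_1)<1$. $\square$

**Proof of Theorem 2.** We first prove (1.5). Let $0<\varepsilon<1$, $1<\alpha<1+\varepsilon$ and $n_i=\lfloor\alpha^i\rfloor$. The probabilities

$$P\{n_{i+1}V_{n_i}>(1+\varepsilon)\log\log n_i\}\le(\log n_i)^{-(1+\varepsilon)n_i/n_{i+1}}$$

are summable. This gives the classical bound

$$g(n)\le(1+\varepsilon)\log\log n\quad\text{for all large $n$, a.s.} \tag{2.9}$$

Since $g(N)\le N-1$ and $g$ rises by unit steps, $g(\tau_N)=N-1$. So (2.9) shows that the lower limit in (1.5) is at least one.

For the upper limit, put $b=\lceil e^{3N}\rceil$ and $L=\lceil e^{(1+\varepsilon)N}\rceil$. The events

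$$\{U_j\le1-Nb^{-i}\text{ for all }b^{i-1}<j\le b^i\},\qquad1\le i\le L,$$

are independent, and each has probability at least $e^{-N}/2$. So none occurs with probability at most $\exp(-e^{\varepsilon N}/2)$. The probability that $U_j>1-Nb^{-i}$ for some $i\le L$ and $j\le b^{i-1}$ is at most $LN/b$. Both bounds are summable in $N$. Hence, for all large $N$, we have $g(b^i)\ge N$ for some $1\le i\le L$, so that $\tau_N\le b^L$. This proves (1.5).

Next put $N_n=\lfloor3\log\log n\rfloor$. By (2.3) and (2.9),

$$\dim K_{N_n,h}(n-1)\ge N_n-2-g(n-1)>0$$

for large $n$. The spaces $K_{N,h}(n-1)$ increase with $N$. Lemma 6 therefore shows that, at every large stall $n$ and for *every* $N<n$,

$$S_n\text{ vanishes on }K_{N,h}(n-1)\text{ only if this space is }\{0\}. \tag{2.10}$$

The same holds with $h$ replaced by $0$.

Take $N$ so large that both versions of (2.10) hold at all stalls after $N$, and that $R(N)>h$. The quantity (2.3) cannot increase at $n$ while $d_N(n-1)>0$. Hence

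$$d_N(n)=N-1-g(n),\qquad N\le n\le\tau_N.$$

In particular $d_N(\tau_N)=0$, so the first $R(\tau_N)=\tau_N-N+1$ observations are determined at time $\tau_N$.

Finally, $K_N(N)$ contains a vector with $x_h\ne0$, because $R(N)>h$. This property passes from $K_N(n-1)$ to $K_N(n)$ when $n$ is not a stall. At a stall $n<\tau_N$ we have $d_N(n-1)=d_N(n)+1\ge2$. By (2.10) there is then a $y\in K_{N,h}(n-1)$ with $S_n(y)\ne0$, and subtracting a multiple of $y$ preserves the property again. So $x_h$ is not determined before $\tau_N$. $\square$

**Proof of Theorem 3.** (i) If (1.4) holds, Theorem 1 expresses each $X_k$ through $\mu_N,\mu_{N+1},\dots$ for every $N$. If (1.4) fails, (2.5) shows that the tail $\sigma$-field of the means is contained in that of $X$, which is trivial.

(ii) There is a nonempty perfect set $A\subset[0,1]$ that is linearly independent over the rationals (von Neumann, 1928; Mycielski, 1964). Let $F$ be a continuous distribution on $A$, so that the $X_k$ are a.s. distinct.

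A sum of $n$ elements of $A$ determines its ordered summands, and by compactness it does so continuously. Hence $\mu_n(X)$ alone determines, measurably, the multiplicity $c_n(y)$ of each value $y$ in the $n$th resample. Note that $c_n(X_k)=f_n(k)$. Write $y\to y'$ if

$$c_n(y)<c_{n-1}(y)\quad\text{and}\quad c_n(y')>c_{n-1}(y')\quad\text{for infinitely many }n.$$

We claim that, almost surely, $y\to y'$ exactly when $(y,y')=(X_k,X_{k+1})$ for some $k$.

Fix $\kappa$. A variable $U_j$ can contribute to a change in $f_n(1),\dots,f_n(\kappa)$ at time $n$ in only two ways:

- $j=n$ and $U_n\le\kappa/n$;
- $j<n$ and $U_j\in(k/n,k/(n-1)]$ for some $k\le\kappa$, so that its draw moves from $k$ to $k+1$.

These events are independent for different $j$, and their probabilities sum to $O(1/n)$. Two of them occur together with probability $O(n^{-2})$, so eventually at most one occurs at a time. From then on, for $k,l\le\kappa$, the $k$th frequency falls while the $l$th rises exactly when $l=k+1$ and a draw moves from $k$ to $k+1$.

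Such moves happen infinitely often. Indeed, $U_n\le1/n$ infinitely often, and each such variable later draws every index in turn. This proves the claim.

The relation $\to$ is unaffected by deleting finitely many means. It identifies $X_1$ as the only value with a successor but no predecessor, and then identifies $X_2,X_3,\dots$ successively. Thus each $X_k$ is a.s. equal to a $\sigma(\mu_n:n\ge N)$-measurable variable for every $N$. The upper limit of these variables is a tail-measurable version of $X_k$.

(iii) Given $X$, the means are now independent. So a tail event has conditional probability zero or one, by Kolmogorov's law. The conditional law of the means from the $N$th on is symmetric in $X_1,\dots,X_N$. Hence this conditional probability is invariant under finite permutations of $X$, and it is a.s. constant by the Hewitt–Savage law. $\square$
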